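# The Per-Task Sample Cost of Learning a Frozen Adversarially Robust Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples each source task must supply in adversarially robust multi-task representation learning (MTRL) when the representation is frozen before the target task is seen. We consider well-specified squared-loss regression with a common input distribution, linear heads on $k\ge 6$ isotropic sub-Gaussian features, bounded attacks, and robust task diversity $\nu$. Without an attack, two examples per task give error polynomially small in the number of tasks. We show that an attack destroys this property, even for linear representations.

With $t$ tasks, $n\ge k$ examples per task and Gaussian label noise, the minimax excess adversarial risk of the representation is $\Theta\big(k^2/(\nu n(k+\log t))\big)$. This holds when $\nu$ is not too small and $t$ is at most $e^n$ but exceeds a fixed polynomial in $n$ and the entropy of the representation class. For a bounded label model and fixed $k$, the rate is $\Theta\big(1/(\nu n\min\{n,\log t\})\big)$, with no upper limit on $t$, and the lower bound holds for an $\ell_\infty$ attack. Hence no number of tasks removes the per-task term from the guarantees of Watkins, Nguyen-Tang, Ullah and Arora. The lower bounds allow arbitrary nonlinear features of limited width and unlimited target data.

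## 1 Introduction

Training data often arrive as many small tasks. A service may have millions of users but only a few labels from each. MTRL pools such tasks to learn a feature map, freezes it, and fits a simple head for each new task. In linear regression this works even when no source task has enough data to be learned by itself [7, 8].

A deployed model may also face perturbed inputs. Watkins, Nguyen-Tang, Ullah and Arora [1] analyze MTRL under such attacks. For input dimension $d$, head class $\mathcal F$ and representation class $\mathcal H$, with complexities $C(\cdot)$, the source tasks contribute

$$\tilde O\left(\frac1\nu\sqrt{\frac{dC(\mathcal F)}{n}+\frac{dC(\mathcal H)}{nt}}\right)$$

to their bound on the excess adversarial transfer risk. The first term does not decrease with $t$. When discussing linear classes, they suggest that it is an artifact of their analysis [1, Appendix B.1].

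We ask: *can more tasks compensate for few examples per task when the representation must be robust?* In the worst case they help only logarithmically. For Gaussian label noise and $\mathrm{poly}\le t\le e^n$, the optimal per-task term is of order

$$\frac{k^2}{\nu\,n\,(k+\log t)}.$$

For a bounded label model, fixed $k$ and every $t\ge\mathrm{poly}$, it is of order

$$\frac{1}{\nu\,n\min\{n,\log t\}}.$$

Corollary 1 gives the exact ranges. Our contributions, all for the squared loss, are as follows.

1. We prove the first lower bound with Gaussian inputs, linear representations and an attack by a suitably chosen norm ball (Theorem 1). It covers every frozen feature map of width at most $d/3$, for $3k\le d\le\max\{3k,2^{ck}\}$. If $n\le k$, the excess risk stays above a constant even with $e^k$ tasks.
2. We prove the second lower bound for width $k$ and an $\ell_\infty$ attack, in an instance satisfying the assumptions of [1] (Theorem 2). It remains of order $1/(\nu n^2)$ as $t\to\infty$.
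3. We give a learner attaining both rates for general classes of isotropic sub-Gaussian representations (Theorem 3). Its per-task term has no dependence on $d$ and decays at least as fast as $1/n$.

### 1.1 Core difficulties and techniques

- **The clean problem is easy.** Without an attack, second moments of the source heads suffice to choose a representation. We construct attacks under which the best representation depends on much higher moments. All our candidate representations agree on clean inputs, so the attack causes the entire difficulty.
- **The learner can invent new features.** Confusing two members of $\mathcal H$ is not enough, since a learner could concatenate them. We build many indistinguishable task populations, each requiring a different response away from the data. After a linear averaging operation these responses are orthogonal, so a narrow feature space misses most of them.
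- **The dependence on $k$ and $t$ must be obtained together.** For the lower bound we combine a scalar moment-matching pair with cosets of a linear code. For the upper bound we show that the optimized robust risk is a smooth function of the task parameter, and we estimate a band-limited approximation to it with almost no bias.

### 1.2 Prior work

**Adversarial transfer.** The closest work is [1], which adapts the task diversity condition of [2] to attacks. Deng et al. [3] study how adversarial source training affects clean target risk. Nern et al. [4] bound the robustness of a linear head in terms of its representation. Kumano [5] studies adversarially trained in-context learners for Gaussian mixtures. We know of no earlier lower bound showing that an attack creates a per-task sample requirement. The dual-norm formula for the robust risk of a linear regressor is standard; see [6].

**Few examples per task.** Moment methods recover a shared linear subspace from very small regression tasks [7, 8]. Our Proposition 1 uses the two-example statistic of Kong et al. [7] and serves only as a baseline. Aliakbarpour et al. [9] show that $k+2$ examples per task suffice for realizable halfspaces over linear representations. Even and Massoulié [10] consider shared linear representations beyond well-specified regression. These works involve no inference-time attack.

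**Populations of parameters.** Source heads are incidental parameters in the sense of Neyman and Scott [11]. For $t$ coins tossed $n$ times each, the distribution of biases can be learned at Wasserstein rates $1/n$ and $1/\sqrt{n\log t}$ in the respective regimes [12, 13]; see [14] for smooth populations. Our fixed-$k$ rate is the square of these rates.

Moment matching and unbiased estimation of approximating functions go back to [15, 16]; see also [17]. The dimension dependence of our smoothing step is that of the multivariate Jackson theorem [18]. Adding interpolation nodes near the origin is an idea from dual polynomials [19], and bounding width by orthogonality is standard [20]. Our contributions are the attacks that connect these tools to robust transfer and the resulting sharp rates.

## 2 Problem setup and preliminaries

Let $\mathcal X\subseteq\mathbb R^d$, and let $\mathcal H$ be a class of maps $\mathcal X\to\mathbb R^k$. Heads are vectors $w\in\mathbb R^k$ with Euclidean norm $|w|\le W$. All tasks share an input distribution $P$. Task $j$ has regression function $g_j=\langle w_j,h^*\rangle$ for a head $w_j$ and a common $h^*\in\mathcal H$. Task $0$ is the target. We observe independent examples $(x_j^l,y_j^l)$ for $j\in[t]$ and $l\in[n]$.

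We write $\|\cdot\|$ for the $L_2(P)$ norm. Constants $c,C>0$ are absolute unless they carry the subscript $k$. Suprema are assumed measurable.

**Adversarial risk.** An attack class $\mathcal A$ is a set of maps $\mathcal X\to\mathcal X$ containing the identity. Define

$$R_j(f)=\mathbb E\sup_{A\in\mathcal A}\big(y-f(A(x))\big)^2,\qquad R_j(w,h)=R_j(\langle w,h\rangle),\qquad \Phi_j(h)=\inf_{|w|\le W}R_j(w,h),$$

where the expectation is over task $j$. The excess source risk of $h$ is

$$\Gamma(h)=\frac1t\sum_{j=1}^t\big(\Phi_j(h)-R_j(w_j,h^*)\big).$$

**Definition 1 (Robust task diversity [1]).** *The tasks are $(\nu,\varepsilon,\mathcal A)$-diverse if $\Phi_0(h)-R_0(w_0,h^*)\le\Gamma(h)/\nu+\varepsilon$ for every $h\in\mathcal H$.*

**Frozen learners.** A frozen learner of width $p$ maps the source data, possibly at random, to a measurable function $\hat h:\mathcal X\to\mathbb R^p$. This function need not belong to $\mathcal H$. Its error is

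$$\mathcal E(\hat h)=\inf_{\beta\in\mathbb R^p,\ \beta_0\in\mathbb R}R_0\big(\langle\beta,\hat h\rangle+\beta_0\big)-R_0(w_0,h^*).$$

Thus $\mathcal E(\hat h)$ lower bounds the excess transfer risk of a linear head fitted on any amount of target data. Stage 1 of the algorithm of [1] is a frozen learner of width $k$.

**Assumptions.** We use one of two label models, known to the learner.

**Assumption 1 (Gaussian labels).** *We have $W=1$ and $y=g_j(x)+\xi$, where $\xi\sim N(0,1)$ is independent of $x$.*

**Assumption 2 (Bounded labels).** *We have $W\le1$, and every predictor $\langle w,h\rangle$ in the class takes values in $[-1/2,1/2]$ on $\mathcal X$. The labels satisfy*

$$\Pr(y=\pm2\mid x)=\frac{1\pm2g_j(x)}4,\qquad \Pr(y=\pm1\mid x)=\frac{1\mp2g_j(x)}4.$$

In both models $\mathbb E[y\mid x]=g_j(x)$.

**Assumption 3 (Regular representations).**

A: *Every $h\in\mathcal H$ satisfies $\mathbb E\,h(x)h(x)^\top=I$ and $\|\langle v,h(x)\rangle\|_{\psi_2}\le5|v|$ for all $v$. Also $|h(A(x))-h(x)|\le1$ for all $A$ and $x$.*

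B: *The learner is given $\mathcal H_0\subseteq\mathcal H$ with $|\mathcal H_0|\le e^N$, where $N\ge1$. Every $h\in\mathcal H$ has some $h'\in\mathcal H_0$ with $\mathbb E\sup_A|h(A(x))-h'(A(x))|^2\le t^{-2}$.*

For finite classes one can take $\mathcal H_0=\mathcal H$.

## 3 Lower bounds for adversarial multi-task representation learning

In this section the learner may know $P$, $\mathcal H$ and $\mathcal A$.

### 3.1 Gaussian labels

**Theorem 1.** *There is $c>0$ with the following property. Let $k\ge6$, $3k\le d\le\max\{3k,2^{ck}\}$ and $n,t\ge1$. Put*

$$\rho^2=\frac{k^2}{(n+k+\log t)(k+\log t)},$$

*and let $\nu\in[\rho,1]$. There are a Gaussian distribution on a subspace of $\mathbb R^d$, a class of at most $d$ linear representations, and an additive attack by a norm ball, satisfying Assumption 3, for which the following holds. Every frozen learner of width at most $d/3$ has a $(\nu,0,\mathcal A)$-diverse family of tasks under Assumption 1 on which*

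$$\mathbb E\,\mathcal E(\hat h)\ge c\rho^2/\nu.$$

For fixed $n$, $k$ and $\nu=1$, worst-case error $\epsilon$ therefore requires $\log t=\Omega(\epsilon^{-1/2})$.

**Proof Sketch 1.** *We construct $M=d-k$ distributions of heads that the source data cannot distinguish. Each has its own input coordinate, which is zero on clean data. A robust predictor must use this coordinate to cancel part of the attack. The required responses are orthogonal, so a feature space of dimension at most $M/2$ cannot approximate them all. The full proof is in Appendix C.1.*

### 3.2 Bounded labels and $\ell_\infty$ attacks

**Theorem 2.** *Let $k\ge6$ and $n,t\ge1$. Put*

$$\rho^2=\frac1{n\min\{n,\log(et)\}},$$

*and let $\nu\in[\rho,1]$. There are a bounded domain of dimension $d\le C_k$, an input distribution, a class of $2k$ linear representations, and an $\ell_\infty$ attack, satisfying Assumption 3, for which the following holds. Every frozen learner of width $k$ has a $(\nu,0,\mathcal A)$-diverse family of tasks under Assumption 2, with $W=1/(10\sqrt k)$, on which*

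$$\mathbb E\,\mathcal E(\hat h)\ge c_k\rho^2/\nu\ge c_k/(\nu n^2).$$

**Proof Sketch 2.** *The likelihood of $n$ bounded labels is a polynomial of degree $n$ in the head, so matching $n$ moments makes the source distributions identical. We replace the attack of Theorem 1 by a parallelotope, which is a cube in suitable coordinates. Appendix C.1 proves both theorems together.*

In both theorems the clean inputs lie in a proper subspace. The attack and the size of the heads depend on the parameters of the theorem, including $n$ and $t$.

## 4 Matching upper bounds

### 4.1 Learning without an attack

**Proposition 1.** *Suppose $\mathcal A$ contains only the identity and $n\ge2$. Under Assumption 3 and either label model, some learner returns $\tilde h\in\mathcal H_0$ with $\mathbb E\,\Gamma(\tilde h)\le C\sqrt{kN/t}$.*

So neither lower bound has a counterpart without the attack.

### 4.2 Learning under an attack

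**Algorithm 1 (Debiased adversarial MTRL).**

1. Choose $\tilde h\in\mathcal H_0$ maximizing a clipped average of $y_j^1y_j^2\langle h(x_j^1),h(x_j^2)\rangle$ over tasks.
2. Use the inputs $x_j^3$ to build a function $F_h$ for each $h\in\mathcal H_0$. Up to a term independent of $h$, the value $F_h(v)$ estimates the best robust risk of $h$ when the regression function is $\langle v,\tilde h\rangle$.
3. Use the remaining examples of task $j$ to form a debiased estimate of $F_h(v_j)$, where $v_j=\mathbb E[y\tilde h(x)]$ under that task. Return the $h$ minimizing a clipped average of these estimates.

Appendix C.2 specifies each step. The algorithm uses $P$ only through the samples and $\mathcal H_0$.

**Theorem 3.** *Under Assumption 3 and either label model, some learner returns $\hat h\in\mathcal H_0$ such that, for $(\nu,\varepsilon,\mathcal A)$-diverse tasks,*

$$\mathbb E\,\mathcal E(\hat h)\le\mathbb E\,\Phi_0(\hat h)-R_0(w_0,h^*)\le\frac C\nu\left(\frac{k^2}{n(k+\min\{n,\log t\})}+\frac{\sqrt{k+N}}{t^{1/4}}\right)+\varepsilon.$$

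**Proof Sketch 3.** *The function $F_h$ has a Lipschitz gradient. Smoothing away frequencies above $\Omega$ changes it by $O(k^2/\Omega^2)$. The smoothed function has an almost unbiased estimator with second moment $\exp(O(k+\Omega^2/n))$. Averaging over tasks permits $\Omega^2\asymp n\min\{n,\log t\}$.*

Let $\mathfrak M$ be the minimax value of $\mathbb E\,\mathcal E(\hat h)$ over frozen learners of width $k$. The worst case is over all input dimensions, settings satisfying Assumption 3, and $(\nu,0,\mathcal A)$-diverse tasks in the given label model.

**Corollary 1.** *Let $k\ge6$, $n\ge k$, $N\ge k$ and $t\ge N^2n^8$. Let $\nu\in[\rho,1]$, with $\rho$ from the corresponding lower bound. Then*

$$\mathfrak M\asymp\frac{k^2}{\nu n(k+\log t)}\quad\text{for Gaussian labels and }t\le e^n,$$

$$\mathfrak M\asymp_k\frac1{\nu n\min\{n,\log t\}}\quad\text{for bounded labels.}$$

*Proof.* The remainder $\sqrt{k+N}\,t^{-1/4}$ is at most $\sqrt2/n^2$, so the first term in Theorem 3 absorbs it. For the lower bounds, use Theorem 1 with $d=3k$ and Theorem 2. ∎

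## 5 Conclusion

An attack can force a frozen representation to depend on fine properties of the task population that small tasks do not reveal. We determined the resulting cost in two well-specified regression models.

Freezing is essential to the lower bounds, since a learner with unlimited target data could simply select the right member of our finite class. Our estimator is not computationally efficient. The sharp dependence on $k$ for $\ell_\infty$ attacks, and the Gaussian rate when $\log t\gg n$, remain open.

## References

[1] A. Watkins, T. Nguyen-Tang, E. Ullah, R. Arora. Adversarially robust multi-task representation learning. *NeurIPS*, 2024.

[2] N. Tripuraneni, M. Jordan, C. Jin. On the theory of transfer learning: The importance of task diversity. *NeurIPS*, 2020.

[3] Z. Deng, L. Zhang, K. Vodrahalli, K. Kawaguchi, J. Zou. Adversarial training helps transfer learning via better representations. *NeurIPS*, 2021.

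[4] L. F. Nern, H. Raj, M. Georgi, Y. Sharma. On transfer of adversarial robustness from pretraining to downstream tasks. *NeurIPS*, 2023.

[5] S. Kumano. Adversarially trained linear transformers are optimal robust in-context learners for Gaussian mixtures. arXiv:2610.07754, 2026.

[6] A. Javanmard, M. Soltanolkotabi, H. Hassani. Precise tradeoffs in adversarial training for linear regression. *COLT*, 2020.

[7] W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.

[8] N. Tripuraneni, C. Jin, M. Jordan. Provable meta-learning of linear representations. *ICML*, 2021.

[9] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.

[10] M. Even, L. Massoulié. Meta-learning of shared linear representations beyond well-specified linear regression. arXiv:2501.18975, 2025.

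[11] J. Neyman, E. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.

[12] K. Tian, W. Kong, G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

[13] R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

[14] J. Lee, E. Kennedy. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135, 2026.

[15] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[16] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

[17] V. Koltchinskii, M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129, 2023.

[18] D. Newman, H. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*, 1964.

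[19] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[20] P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

[21] S. Nikol'skii. *Approximation of Functions of Several Variables and Imbedding Theorems*. Springer, 1975.

[22] F. MacWilliams, N. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Technical comparison to prior work

The instance of Theorem 2 satisfies the assumptions of [1]:

- The tasks share a marginal, and labels depend on inputs only through $g_j$.
- The generating predictor minimizes clean risk.
- Heads and representations are Lipschitz.
- The attack is totally bounded and stays in the domain.
- Labels and in-class predictions are bounded. The squared loss can therefore be modified outside their range to be bounded, Lipschitz and smooth without changing any in-class risk.

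Consequently, for fixed $n$, no general guarantee for the two-stage algorithm of [1] can tend to zero as $t$ and the target sample size grow. This does not contradict [3], which measures clean risk under a linear loss in a different model.

The per-task term of [1] can still be improved. Our labels are noisy, so both bounds of [1] decay as $n^{-1/2}$, whereas the per-task term of Theorem 3 decays at least as fast as $n^{-1}$. The Gaussian model has an unbounded loss and lies outside the literal assumptions of [1].

## B Lemmas

We use three standard results.

**Lemma 1 (Bernstein's inequality for derivatives [21]).** *If a bounded function on $\mathbb R^k$ has Fourier support in the ball of radius $\Omega$, each unit directional derivative is bounded by $\Omega$ times its supremum norm.*

**Lemma 2 (Gilbert–Varshamov [22]).** *For all large $q$, some linear subspace of $\mathbb F_2^q$ has dimension at least $q/2$ and minimum distance at least $q/10$. A Hamming ball of radius $q/10$ has at most $2^{0.47q}$ points.*

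**Lemma 3 (Concentration [23]).** *A standard Gaussian $n\times k$ matrix has operator norm at most $\sqrt n+\sqrt k+x$ with probability at least $1-2e^{-cx^2}$.*

*For at most $e^N$ averages, each of $t$ independent centered variables, and $N\ge1$, the expected largest absolute value is at most:*

- *$C(\sqrt{VN/t}+bN/t)$, if the variables are bounded by $b$ and have variance at most $V$;*
- *$Cb(\sqrt{N/t}+N/t)$, if their $\psi_1$ norms are at most $b$.*

## C Proofs

### C.1 Proofs in Section 3

Put $q=k-2$. In the Gaussian case let $M=d-k$ and $J=\lceil(k+\log t)/k\rceil$. In the bounded case let $M=2k$ and $J=\lceil\min\{n,\log(et)\}\rceil$. In both cases $\rho J\le2$, and the learner has width at most $M/2$.

#### C.1.1 Indistinguishable task populations

**Lemma 4.** *There are probability measures $\mu_0,\mu_1$ on disjoint subsets of $\mathbb Z\cap[-3J,3J]$ whose moments agree through order $2J$. Each satisfies $\int(1+x^2)e^{x^2/(8J)}\,d\mu\le C_1$ for an absolute constant $C_1$.*

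*Proof.* Take the nodes $\{2i:|i|\le J\}\cup\{\pm1,\pm3\}$, with weights $m(x)=\prod_{x'\ne x}(x-x')^{-1}$. Lagrange interpolation gives $\sum_xm(x)x^l=0$ for $0\le l\le2J+3$. The positive and negative parts of $m$ thus have equal mass, which is at least $|m(0)|$. Normalize them to obtain $\mu_0$ and $\mu_1$. We have

$$\frac{|m(2i)|}{|m(0)|}=\frac{J!^2}{(J+i)!(J-i)!}\cdot\frac9{|4i^2-1|\,|4i^2-9|}\le\frac{9e^{-i^2/(2J)}}{|4i^2-1|\,|4i^2-9|}.$$

The even nodes therefore contribute at most a convergent series to the integral. The odd nodes contribute at most $10e^{9/8}$. ∎

In particular, both measures satisfy

$$\int x^{2l}\,d\mu\le C_1\,l!\,(8J)^l.\tag{1}$$

For an absolute $c_0>0$, there is a linear code $\mathcal C\subseteq\mathbb F_2^q$ with two properties. Its dual has minimum distance at least $c_0q$, and it has at least $\max\{2k,2^{c_0q}\}$ cosets at pairwise distance at least $c_0q$. For large $q$, take $\mathcal C^\perp$ from Lemma 2. Each coset then has at most $2^{0.97q}$ points within distance $q/10$, so greedy selection gives at least $2^{0.03q}$ cosets. For the remaining $q\ge4$, take $\mathcal C=\{0\}$ and decrease $c_0$. Fix $M$ such cosets, indexed by $a\in[M]$.

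Put $C_2=1000C_1$. For $i\in\mathbb Z^q$ define

$$u(i)=\big(1,\ i/\sqrt{C_2q},\ 0\big)\in\mathbb R^k.$$

Call $u(i)$ a *core point* if $|i|^2\le C_2q$. To sample from $\pi_a$, draw a uniform word from coset $a$. Draw the coordinates of $i$ independently from $\mu_0$ or $\mu_1$ according to its bits, and return $u(i)$.

Let $U_a$ be the set of core points in the support of $\pi_a$. Markov's inequality gives $\pi_a(U_a)\ge0.999$. Since $\mu_0$ and $\mu_1$ have disjoint integer supports,

$$|u-u'|^2\ge c_0/C_2\qquad(u\in U_a,\ u'\in U_b,\ a\ne b).\tag{2}$$

Inputs have the form $(x,\tau)\in\mathbb R^D\times\mathbb R^M$, where $D\ge k$ is specified in Lemma 6. We identify $\mathbb R^k$ with the first $k$ coordinates of $\mathbb R^D$. A clean input is $(X,0)$, where $X$ has independent coordinates. They are standard Gaussian in Theorem 1. In Theorem 2 they have density proportional to $(1-x^2/7)_+^2$, which has unit variance. The representations are

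$$h_a(x,\tau)=(x_1,\dots,x_k)+\tau_ae_1,\qquad a\in[M].$$

They coincide on clean inputs, where they are isotropic and have sub-Gaussian norm at most $5$.

Let $r=c_1\rho$, where $c_1\le W/4$ is a small constant. In *population $a$*, we set $h^*=h_a$ and $w_j=ru_j$, with $u_1,\dots,u_t$ drawn independently from $\pi_a$. These heads are admissible because $|w_j|\le2rJ\le4c_1$.

**Lemma 5.** *If $c_1$ is at most a sufficiently small absolute constant, the source data under any two populations have total variation distance at most $0.01$.*

*Proof.* It suffices to prove a bound of $1/(100t)$ for one task.

*Gaussian labels.* Let $\mathbf X$ be the $n\times k$ design matrix and put $S=C(n+k+\log t)$. By Lemma 3, $\|\mathbf X\|_{\rm op}^2\le S$ except with probability $1/(200t)$. On this event the labels can be simulated from $w+N(0,I/S)$: multiply by $\mathbf X$ and add independent $N(0,I-\mathbf X\mathbf X^\top/S)$ noise.

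The first and last coordinates of $w$ are fixed. It therefore suffices to compare the laws of $i+N(0,\varsigma^2I_q)$, where

$$\varsigma^2=\frac{C_2q}{r^2S}\ge\frac{cJ}{c_1^2}.$$

Let $\varphi_0,\varphi_1$ be the densities of $\mu_0,\mu_1$ convolved with $N(0,\varsigma^2)$, and put $\mu=\mu_0-\mu_1$. Cauchy–Schwarz relative to $N(0,\varsigma^2)$, moment matching and (1) give

$$\|\varphi_0-\varphi_1\|_1^2\le\iint e^{xx'/\varsigma^2}\,d\mu(x)\,d\mu(x')\le4C_1\sum_{l>2J}(8J/\varsigma^2)^l.$$

Hence $\|\varphi_0-\varphi_1\|_1\le\beta^J$, where $\beta$ can be made any small constant by the choice of $c_1$.

Averaging over a coset gives the density

$$\sum_{I\in\mathcal C^\perp}\pm\prod_{l\in I}\frac{\varphi_0-\varphi_1}2(z_l)\prod_{l\notin I}\frac{\varphi_0+\varphi_1}2(z_l),$$

where words are identified with their supports. The term $I=\varnothing$ is common to all populations. The other terms have total $L_1$ norm at most $2^q\beta^{c_0Jq}$. Since $Jq\ge\frac23(k+\log t)$, this is at most $1/(200t)$ for small $\beta$.

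*Bounded labels.* Relative to the zero head, the likelihood ratio is $\prod_{l\le n}(1+\psi(y^l)\langle w,X^l\rangle)$. Under the zero head, $\psi(y)$ is uniform on $\{\pm2\}$ and independent of $X$. Two such ratios therefore have inner product $(1+4\langle w,w'\rangle)^n$. The squared $L_1$ distance between populations $a$ and $b$ is thus at most

$$\sum_{l\le n}\binom nl(4r^2)^l\big\|\mathbb E_{\pi_a}u^{\otimes l}-\mathbb E_{\pi_b}u^{\otimes l}\big\|_{\rm HS}^2\le8C_1\sum_{2J<l\le n}(64nr^2J)^l.$$

We used moment matching and $\mathbb E|u|^{2l}\le2C_1l!(16J)^l$, which follows from (1) and Jensen's inequality. If $J=n$, the last sum is empty. Otherwise $J\ge\log(et)$ and $nr^2J\le2c_1^2$, so the bound is at most $(100t)^{-2}$ for small $c_1$. ∎

#### C.1.2 The attacks

Let $B$ be a symmetric convex body in the hyperplane $\{(\delta,\tau):\delta_k=0\}$. Define seminorms on $\mathbb R^k$ by

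$$\|w\|_a=\max_{(\delta,\tau)\in B}\langle w,\delta+\tau_ae_1\rangle.$$

We need the following properties for some $\alpha\in(0,1]$.

- **(B1)** On $B$ we have $|\delta|\le2$ and $\|\tau\|_\infty\le1$. In particular, $\|w\|_a\le3|w|$.
- **(B2)** For every $u\in U_a$ and $\tau\in\{\pm\alpha\}^M$, some $(\delta,\tau)\in B$ satisfies $\langle u,\delta\rangle+\tau_a=\|u\|_a$.
- **(B3)** For all $i,a,b$, we have $\big|\|u(i)\|_a-\|u(i)\|_b\big|\le2\alpha$.

Taking $\tau_a=-\alpha$ and $\tau_b=\alpha$ in (B2) yields

$$\|u\|_b\ge\|u\|_a+2\alpha\qquad(u\in U_a,\ b\ne a).\tag{3}$$

**Lemma 6.** *Properties (B1)–(B3) can be met in either of two ways:*

1. *with $D=k$ and an absolute constant $\alpha$;*
2. *when $M=2k$, with $D\le C_k$, $\alpha=c_k$, and $B$ a parallelotope.*

*Proof.* (1) For a core point $u$, let $\theta=u/|u|$. Then $\theta_1\ge1/\sqrt2$ and $u=\theta/\theta_1$, so $|u-u'|\le4|\theta-\theta'|$. By (2), core directions from different populations satisfy

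$$0\le\langle\theta,\theta'\rangle\le1-2\alpha,\qquad\alpha=c_0/(64C_2).$$

Let $B$ be the convex hull of $\{(\delta,0):|\delta|\le1,\ \delta_k=0\}$ and all points

$$\big(\pm u'/|u'|-\tau_be_1,\ \tau\big),\qquad b\in[M],\quad u'\in U_b,\quad\tau\in\{\pm\alpha\}^M.$$

Properties (B1) and (B3) follow from $\|\tau\|_\infty\le\alpha$ on $B$.

For (B2), fix $u\in U_a$ and evaluate $\langle u,\delta\rangle+\tau_a$. On the ball and on the points with $b=a$, it is at most $|u|$. On the points with $b\ne a$, it is at most $(1-2\alpha)|u|+2\alpha\le|u|$. It equals $|u|$ at $(u/|u|-\tau_ae_1,\tau)$ for every $\tau$.

(2) Choose a linear form $\omega$ on the first $k-1$ coordinates that is integer-valued on all $u(i)$ and injective on core points. For example, take $\omega(u(i))=\sum_lT^li_l$ for a large integer $T$ depending on $k$. On $\mathbb R^{k-1}\times\mathbb R^M$ define

$$H(w,m)=\alpha\|w\|_1+\alpha\sum_{u'\text{ core}}\sum_{b=1}^M\max\Big\{\big|m_b-w_1\mathbf 1[u'\in U_b]\big|,\ 2\big|\omega(w)-w_1\omega(u')\big|\Big\}.$$

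Since $\max\{|x|,|y|\}=(|x+y|+|x-y|)/2$, this is the support function of a sum $Z$ of at most $C_k$ symmetric segments. Their generators span the space, because $H$ vanishes only at zero.

Fix $u\in U_a$, and let $e_a$ denote the $a$th basis vector of $\mathbb R^M$. For $\|m-e_a\|_\infty\le1$, the terms with $u'\ne u$ do not depend on $m$. Hence

$$H(u,m)=H(u,e_a)+\alpha\|m-e_a\|_1.$$

The directional derivative of a support function is the support function of the exposed face. The face of $Z$ exposed by $(u,e_a)$ therefore projects onto $[-\alpha,\alpha]^M$. This gives (B2), since $\|u\|_a=H(u,e_a)$.

For any $u(i)$, at most one core point has the same value of $\omega$. Only its terms can differ between $H(u(i),e_a)$ and $H(u(i),e_b)$, and they differ by at most $2\alpha$ in total. This gives (B3).

Finally, append rows to the generator matrix of $Z$ to make it square and invertible. Use the new rows as coordinates $k+1,\dots,D$, which every $h_a$ ignores. The resulting parallelotope $B$ projects onto $Z$, so (B2) and (B3) persist. Choosing $\alpha$ and the new rows small gives (B1). ∎

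We also need to compare averages under small shifts.

**Lemma 7.** *For $0<\Delta\le0.1$, there is a centered random vector $\tilde X$ such that*

$$|\mathbb E\,e(\tilde X-v)-\mathbb E\,e(X)|\le\sqrt K\,\Delta\,\|e\|$$

*for all $|v|\le2\Delta$ and square-integrable $e$. One can take $K=5$ in the Gaussian case and $K=C_k$ in the bounded case.*

*Proof.* By Cauchy–Schwarz it suffices to bound the $\chi^2$ divergence of $\tilde X-v$ from $X$ by $K\Delta^2$. In the Gaussian case take $\tilde X=X$. The divergence is $e^{|v|^2}-1\le5\Delta^2$.

In the bounded case take $\tilde X=(1-2\Delta)X$. Rescale one coordinate to a variable $Y$ with density $\varphi\propto(1-y^2)_+^2$. For $|v|\le2\Delta$ and $\lambda\in[0,1]$, the variable $(1-2\lambda\Delta)Y-\lambda v$ is supported in $[-1,1]$ and has density

$$\varphi_\lambda(y)=\frac{\varphi(z)}{1-2\lambda\Delta},\qquad z=\frac{y+\lambda v}{1-2\lambda\Delta}.$$

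We have $1-|z|\le2(1-|y|)$ and $\varphi(z)+|\varphi'(z)|\le C(1-|z|)_+$. Thus $|\partial_\lambda\varphi_\lambda(y)|\le C\Delta(1-|y|)$, and one coordinate has divergence at most $C\Delta^2$. The product has divergence at most $(1+C\Delta^2)^D-1\le C_k\Delta^2$. ∎

Use the first body of Lemma 6 for Theorem 1 and the second for Theorem 2. Set

$$\Delta=\frac{\alpha r}{6(3K+700)},\qquad s=\frac{10\Delta}{\sqrt\nu}.$$

Since $\nu\ge\rho$, we have $s\le c_1\le1/4$. The attack adds any vector from

$$\Delta B+[-2s,2s]\,e_k.$$

This set is a norm ball. It moves each representation by at most $3\Delta+2s\le1$, so Assumption 3 holds.

For Theorem 2, take $\mathcal X=[-4,4]^D\times[-1,1]^M$, and let an attack act as the identity whenever it would leave $\mathcal X$. This never occurs on the support of $P$. All in-class predictions have magnitude at most $5\sqrt k\,W=1/2$. The perturbation set is a parallelotope, so an invertible linear change of input coordinates makes it an $\ell_\infty$ ball.

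For population $a$, fix $u\in U_a$ and choose the target head

$$w_0=\frac r{2\nu}u+se_k.$$

Its norm is at most $2c_1\le W$. The last coordinate serves only to obtain $\varepsilon=0$ in Definition 1.

#### C.1.3 Task diversity

Write $\xi=y-g_j(x)$ and $\sigma_j^2=\mathbb E\xi^2$. In both label models, conditionally on $x$, the sign of $\xi$ is uniform and $|\xi|$ has mean $\kappa$ given either sign. Here $\kappa=\sqrt{2/\pi}$ for Gaussian labels and $\kappa=3/2$ for bounded labels.

For a predictor $f$ and $z\in\Delta B$, put $e^\pm(x)=f((x,0)\pm z)-\langle w_j,x\rangle$. An adversary can add $z$ when $\xi<0$ and $-z$ when $\xi>0$. Expanding the resulting loss gives

$$R_j(f)\ge\sigma_j^2+\kappa\,\mathbb E(e^+-e^-)+\tfrac12\|e^+\|^2+\tfrac12\|e^-\|^2.\tag{4}$$

In particular, finite risk forces $e^\pm$ to be square-integrable.

Apply (4) to $f=\langle w,h_b\rangle$, with $z$ attaining $\Delta\|w\|_b$. This gives $R_j(w,h_b)\ge\sigma_j^2+2\kappa\Delta\|w\|_b+|w-w_j|^2$. Using (B1) and minimizing over $w$,

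$$\Phi_j(h_b)\ge\sigma_j^2+2\kappa\Delta\|w_j\|_b-21\Delta^2.$$

Source heads have last coordinate zero, so

$$R_j(w_j,h_a)=\mathbb E\big(|\xi|+\Delta\|w_j\|_a\big)^2\le\sigma_j^2+2\kappa\Delta\|w_j\|_a+9\Delta^2.$$

Let $\mathcal G_a$ be the event that at least $0.9t$ of the $u_j$ lie in $U_a$. By Markov's inequality it has probability at least $0.99$ under population $a$. On this event, (3) and (B3) show that the average of $\|w_j\|_b-\|w_j\|_a$ is at least $2\alpha r(0.9-0.1)\ge\alpha r$ for $b\ne a$. Therefore

$$\Gamma(h_b)\ge2\kappa\alpha\Delta r\,\mathbf 1[b\ne a]-30\Delta^2.\tag{5}$$

For the target, $R_0(w_0,h_a)=\mathbb E(|\xi|+\Delta\|w_0\|_a+2s^2)^2$. Since $3\Delta\le0.3s$ and $s\le1/4$,

$$3s^2\le R_0(w_0,h_a)-\sigma_0^2-2\kappa\Delta\|w_0\|_a\le7s^2.\tag{6}$$

The head $w_0-se_k$ gives

$$\Phi_0(h_b)\le\mathbb E\big(|\xi+sX_k|+\Delta\|w_0\|_b\big)^2\le\sigma_0^2+2\kappa\Delta\|w_0\|_b+(s+3\Delta)^2.$$

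Combining this with (6), (B3) and $(s+3\Delta)^2\le2s^2$ yields

$$\Phi_0(h_b)-R_0(w_0,h_a)\le\frac{2\kappa\alpha\Delta r}\nu\mathbf 1[b\ne a]-s^2.$$

Since $s^2=100\Delta^2/\nu$, comparison with (5) proves $(\nu,0,\mathcal A)$-diversity on $\mathcal G_a$.

#### C.1.4 Proof of Theorems 1 and 2

For $\tau\in\{\pm\alpha\}^M$, define

$$(Tf)(\tau)=\mathbb Ef(\tilde X,\Delta\tau)-\mathbb Ef(\tilde X,-\Delta\tau)$$

on the vector space of functions for which all these expectations converge absolutely. The map $T$ is linear, annihilates constants, and does not depend on the population.

Fix population $a$ and a predictor $f$ of finite target risk. Given $\tau$, choose $\delta$ from (B2) for the core point defining $w_0$. Then

$$\langle w_0,\delta\rangle=\|w_0\|_a-\frac r{2\nu}\tau_a.$$

With $z=\Delta(\delta,\tau)$ we have

$$f(\tilde X,\pm\Delta\tau)=\langle w_0,\tilde X\mp\Delta\delta\rangle+e^\pm(\tilde X\mp\Delta\delta).$$

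Lemma 7 shows that $Tf$ is defined and that

$$\mathbb E(e^+-e^-)\ge(Tf)(\tau)+2\Delta\langle w_0,\delta\rangle-\sqrt K\Delta\big(\|e^+\|+\|e^-\|\big).$$

Substitute this into (4), complete the squares, and subtract the upper bound in (6). The result is

$$R_0(f)-R_0(w_0,h_a)\ge\kappa\left((Tf)(\tau)-\frac{\Delta r}\nu\tau_a\right)-3K\Delta^2-7s^2.\tag{7}$$

Give $\{\pm\alpha\}^M$ the uniform measure. Let $V$ be the image under $T$ of those affine functions of $\hat h$ that lie in its domain. Then $\dim V\le M/2$. Let $d_a\in[0,1]$ be the $L_2$ distance from the function $\tau\mapsto\tau_a/\alpha$ to $V$. These $M$ functions are orthonormal, so for every $\hat h$,

$$\sum_ad_a\ge\sum_ad_a^2\ge M-\dim V\ge M/2.\tag{8}$$

The expression in parentheses in (7) is odd in $\tau$, so its maximum is at least its $L_2$ norm. Under population $a$, therefore,

$$\mathcal E(\hat h)\ge\frac{\kappa\alpha\Delta r\,d_a-(3K+700)\Delta^2}\nu=\frac{\alpha\Delta r}\nu\left(\kappa d_a-\frac16\right).$$

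By (8), Lemma 5 and $\Pr_a(\mathcal G_a)\ge0.99$,

$$\frac1M\sum_a\mathbb E_a[d_a\mathbf 1_{\mathcal G_a}]\ge0.48.$$

Hence some population $a$ and some fixed source heads satisfying $\mathcal G_a$ have $\mathbb E\,d_a\ge0.48$. These tasks are $(\nu,0,\mathcal A)$-diverse. Since $0.48\kappa\ge1/3$,

$$\mathbb E\,\mathcal E(\hat h)\ge\frac{\alpha\Delta r}{6\nu}=\frac{\alpha^2c_1^2}{36(3K+700)}\cdot\frac{\rho^2}\nu.$$

The prefactor is absolute in Theorem 1 and depends only on $k$ in Theorem 2. ∎

### C.2 Proofs in Section 4

#### C.2.1 Clipped averages and the clean representation

Suppose variables $Z_{j,h}$ are independent across $j$ and have second moments at most $V$. Their *clipped average* is the average over $j$ after clipping at $\pm\sqrt{Vt/N}$. Clipping changes each mean by at most $\sqrt{VN/t}$. Lemma 3 then gives

$$\mathbb E\max_{h\in\mathcal H_0}\left|\text{clipped average of }Z_{j,h}-\frac1t\sum_j\mathbb EZ_{j,h}\right|\le C\sqrt{VN/t}.\tag{9}$$

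*Proof of Proposition 1.* Labels and features are sub-Gaussian. For an absolute $C_0$, the vector $\zeta=yh(x)$ therefore satisfies

$$\mathbb E\langle v,\zeta\rangle^4\le C_0^2|v|^4\quad\text{for all }v,\qquad\text{and hence}\qquad\mathbb E\,\zeta\zeta^\top\preceq C_0I.\tag{10}$$

Let $\Pi_h$ be the $L_2(P)$ projection onto the span of the coordinates of $h$. By isotropy, the statistic in Step 1 has mean $\|\Pi_hg_j\|^2$. Its second moment is at most $C_0^2k$.

Let $\bar h\in\mathcal H_0$ approximate $h^*$ as in Assumption 3.B, so that $\|g_j-\Pi_{\bar h}g_j\|\le1/t$. Comparing $\tilde h$ with $\bar h$ and using (9), the residual

$$\eta^2=\frac1t\sum_j\|g_j-\Pi_{\tilde h}g_j\|^2\qquad\text{satisfies}\qquad\mathbb E\,\eta^2\le C\sqrt{kN/t}.\tag{11}$$

Moreover, $\Pi_{\tilde h}g_j=\langle v_j,\tilde h\rangle$ with $|v_j|\le\|g_j\|\le W$. Without an attack, $\Gamma(\tilde h)=\eta^2$. ∎

The derivation of (11) also applies in the presence of an attack.

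#### C.2.2 Debiasing a smooth function

**Lemma 8.** *Let $F:\mathbb R^k\to[0,\infty)$ have an $8$-Lipschitz gradient, with $F(0)\le3$ and $\nabla F(0)=0$. Let $n\ge k$, and let $\zeta^1,\dots,\zeta^n$ be i.i.d. vectors satisfying (10), with mean $v$ and $|v|\le1$. For each $t\ge1$ there is a randomized statistic $Z$, defined without knowledge of their law, such that*

$$|\mathbb EZ-F(v)|\le\frac{Ck^2}{n(k+\min\{n,\log t\})},\qquad\mathbb EZ^2\le C\sqrt t.$$

*Proof.* Put $\Lambda=c\min\{n,\log t\}$ for a small absolute $c$.

If $\Lambda<k$, take $Z=F(\bar\zeta)$, where $\bar\zeta$ is the sample mean. The bias is at most $4\mathbb E|\bar\zeta-v|^2\le Ck/n$. Also $\mathbb E|\bar\zeta-v|^4\le Ck^2/n^2$, so $\mathbb EZ^2\le C$. This proves the lemma in this case. Now suppose $\Lambda\ge k$, and put $\Omega=\sqrt{n\Lambda}\ge k$.

*Smoothing.* Let $Y$ have independent coordinates with density proportional to $\big(\sin(\Omega x/(4\sqrt k))/x\big)^4$. It is centered, $\mathbb E|Y|^2\le Ck^2/\Omega^2$, and its characteristic function is supported in the ball of radius $\Omega$. The function $G(x)=\mathbb EF(x+Y)$ satisfies

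$$\|G-F\|_\infty\le4\mathbb E|Y|^2\le Ck^2/(n\Lambda).$$

The second unit directional derivatives of $G$ are bounded by $8$ and have Fourier support in that ball. Lemma 1 gives $\|\nabla^lG\|_{\rm op}\le8\Omega^{l-2}$ everywhere for $l\ge2$, in the multilinear operator norm. Thus $G$ equals its Taylor series. On the unit ball, $\|\nabla^lG\|_{\rm op}\le C\Omega^l$ for every $l\ge0$.

*An unbiased statistic.* For the analysis, extend the sample to an infinite i.i.d. sequence. Let $Q$ be an independent Poisson variable with mean $\lambda=n/2$, and set

$$Z^\circ=\left[\prod_{i=1}^Q\left(1+\frac{\langle\zeta^i,\nabla\rangle}\lambda\right)G\right](0).$$

With $S=\mathbb E\,\zeta\zeta^\top$, the Poisson generating function gives

$$\mathbb E\prod_{i\le Q}\left(1+\frac{\langle\zeta^i,a\rangle}\lambda\right)\left(1+\frac{\langle\zeta^i,b\rangle}\lambda\right)=\exp\left(\langle v,a+b\rangle+\frac{a^\top Sb}\lambda\right).$$

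Substitute gradients for $a$ and $b$, acting on two copies of $G$; for the first moment set $b=0$. All series converge absolutely, because each derivative of order $l$ at zero is at most $C\Omega^l$ and $\mathbb E\prod_{i\le Q}(1+\Omega\|\zeta^i\|_1/\lambda)^2<\infty$. Taylor's formula yields

$$\mathbb EZ^\circ=G(v),\qquad\mathbb E(Z^\circ)^2=\sum_{l\ge0}\frac{\langle\nabla^lG(v),S^{\otimes l}\nabla^lG(v)\rangle}{l!\,\lambda^l}.$$

For a symmetric $l$-tensor $T$ and $z$ uniform on the unit sphere of $\mathbb C^k$, orthogonality of monomials gives

$$\|T\|_{\rm HS}^2=\binom{k+l-1}l\,\mathbb E|T[z,\dots,z]|^2\le2^{k+2l}\|T\|_{\rm op}^2.$$

The inequality uses $|\operatorname{Re}z|+|\operatorname{Im}z|\le\sqrt2$. Since $S\preceq C_0I$ and $k\le\Lambda$,

$$\mathbb E(Z^\circ)^2\le C2^k\exp(4C_0\Omega^2/\lambda)\le Ce^{(8C_0+1)\Lambda}.$$

For small $c$ this is at most $C\min\{\sqrt t,e^{n/12}\}$.

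*Using only $n$ examples.* Put $Z=Z^\circ\mathbf 1[Q\le n]$. Since $\Pr(Q>n)\le e^{-n/6}$, Cauchy–Schwarz bounds the added bias by $Ce^{-n/24}\le Ck^2/(n\Lambda)$. Finally, $k+\min\{n,\log t\}\le C\Lambda$. ∎

#### C.2.3 Proof of Theorem 3

The zero head shows that $\Gamma(h)\le1$ for every $h$. If $n<6k$ or $k+N>\sqrt t$, any output therefore satisfies the theorem. Assume otherwise, run Algorithm 1, and write $\epsilon_t=\sqrt{k+N}\,t^{-1/4}\le1$.

**The conditional risk.** Let $\underline f$ and $\overline f$ be the infimum and supremum of $\langle w,h(A(x))\rangle$ over $A$. For Gaussian labels put

$$L(g,\underline f,\overline f)=\mathbb E_\xi\max\{\overline f-g-\xi,\ g+\xi-\underline f\}^2.$$

For bounded labels put

$$L(g,\underline f,\overline f)=\tfrac12\big(\overline f-g+\tfrac32\big)_+^2+\tfrac12\big(g-\underline f+\tfrac32\big)_+^2.$$

Then $R_j(w,h)=o_j+\mathbb EL(g_j,\underline f,\overline f)$, where $o_j$ does not depend on $(w,h)$. For Gaussian labels $o_j=0$. For bounded labels $o_j=1/4-\|g_j\|^2$, because conditionally on $x$ and its sign, $y$ has mean $g_j\pm3/2$ and variance $1/4-g_j^2$.

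In both models $L$ has three properties.

- **(L1)** Its square root is $1$-Lipschitz in each argument, and $L\ge L(0,0,0)\in\{1,9/4\}$ whenever $\underline f\le\overline f$.
- **(L2)** It is jointly convex in $(g,w)$. Indeed, $\overline f$ and $-\underline f$ are convex in $w$, so $L$ is an average of squares of nonnegative convex functions.
- **(L3)** The function $L-2g^2$ is concave in $g$.

Property (L3) is immediate for bounded labels. For Gaussian labels, let $m$ and $\ell\le1$ be the midpoint and half-length of $[\underline f,\overline f]$. Then $L=\mathbb E(|g+\xi-m|+\ell)^2$, whose second derivative in $g$ is at most $2+4\ell/\sqrt{2\pi}<4$.

**Step 2.** Condition on $\tilde h$, and define

$$\ell_{v,w,h}(x)=L\big(\langle v,\tilde h(x)\rangle,\underline f,\overline f\big),\qquad F_h(v)=\min_{|w|\le W}\frac1t\sum_j\ell_{v,w,h}(x_j^3).$$

Let $\mathcal D$ be the largest absolute difference between the empirical and true means of $\ell_{v,w,h}$, over $|v|\le1$, $|w|\le W$ and $h\in\mathcal H_0$.

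By (L1) and Assumption 3, these variables have $\psi_1$ norm at most $C$. They are Lipschitz in $(v,w)$ with constant $C(1+|\tilde h(x)|^2+|h(x)|^2)$. By Lemma 3, the empirical mean of this constant has expected maximum over $h$ at most $Ck$. Applying Lemma 3 on $1/t$-nets of the two balls gives

$$\mathbb E\,\mathcal D\le C\left(\sqrt{\frac{N+k\log(3t)}t}+\frac{N+k\log(3t)}t\right)\le C\epsilon_t.$$

By (L1) again, for all $j$ and $h\in\mathcal H_0$,

$$|\Phi_j(h)-o_j-F_h(v_j)|\le\mathcal D+C\|g_j-\Pi_{\tilde h}g_j\|.\tag{12}$$

Let $\hat\Sigma=t^{-1}\sum_j\tilde h(x_j^3)\tilde h(x_j^3)^\top$. The event $\|\hat\Sigma\|_{\rm op}>2$ has probability at most $\mathbb E\|\hat\Sigma-I\|_{\rm HS}\le Ck/\sqrt t\le C\epsilon_t$. On this event return $\tilde h$, at a cost of at most $1$ in $\Gamma$.

Otherwise, $F_h$ is convex by (L2). By (L3), $F_h(v)-4|v|^2$ is a minimum of concave functions and hence is concave. Together these facts imply that $F_h$ has an $8$-Lipschitz gradient. By (L1) it is minimized at zero, where its value is at most $9/4$. Thus Lemma 8 applies.

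**Step 3.** Condition on the first three examples of every task. The remaining vectors $y_j^l\tilde h(x_j^l)$ of task $j$ are i.i.d. with mean $v_j$, and there are at least $n/2\ge k$ of them. Apply Lemma 8 to each $F_h$ and each task, with independent randomness across tasks. Return the $\hat h$ minimizing the clipped average of these statistics, using $V=C\sqrt t$.

By (9), (11), (12) and Lemma 8, the clipped averages estimate $t^{-1}\sum_j(\Phi_j(h)-o_j)$ uniformly over $\mathcal H_0$, with expected error at most

$$\frac{Ck^2}{n(k+\min\{n,\log t\})}+C\epsilon_t.$$

The difference $\Gamma(\hat h)-\Gamma(\bar h)$ is at most twice the uniform error. Assumption 3.B and (L1) give $\Gamma(\bar h)\le C/t$. Therefore $\mathbb E\,\Gamma(\hat h)$ satisfies the last displayed bound with a larger constant, and Definition 1 completes the proof. ∎
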